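# Counting the outliers of circulant preconditioners for multilevel block structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrices made of a fixed number of rectangular $d$-level block Toeplitz blocks with integrable generating functions. For $d=1$ and rational limiting size ratios, Barakitis et al. constructed preconditioners that, under a rank condition, cluster the singular values weakly at $1$. We prove this for every $d$ and for arbitrary diverging sizes. We then count the outlying eigenvalues when the symbol is Hermitian positive definite almost everywhere and all sides are of order $n$. For $d=1$, a preconditioner with circulant blocks can give a strong cluster if and only if the symbol is the spectral density of a completely regular process. For $d\ge2$, every nonconstant symbol forces at least $cn^{d-1}$ outliers at small tolerances. Among bounded symbols with bounded inverse, we characterize those for which this order is attained. For a class of symbols with one zero of power type, the best order is $n^{d-1}$ if $d\ge2$. It is $\log n$ if $d=1$, no exponent is an odd integer, and not all are even integers. The upper bounds are attained by explicit preconditioners, applied by fast Fourier transforms.

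## 1 Introduction

Coupled differential equations and restoration problems with missing data produce block matrices whose blocks are Toeplitz and have different sizes. Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano and Sormani [3] approximate such a matrix $A_n$ by a structure $S_n$ that is cheap to invert. Their main result, [3, Theorem 4.3], concerns unilevel blocks whose size ratios have rational limits. Under a rank condition on the symbol, it says that all but a vanishing fraction of the singular values of $S_n^\dagger A_n$ approach $1$. The same holds for the eigenvalues if $A_n$ is Hermitian and $S_n$ is Hermitian positive definite (HPD).

That theorem gives no rate for the number of outliers, and the strong cluster in [3, Theorem 4.2] concerns only the difference $S_n-A_n$. The multilevel case is named in [3] as the main open problem. We address both the rate and the multilevel case.

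### State of the art and novelty

The distribution of $\{A_n\}_n$ is described in [9] for rational ratios and in [1, 2] for irrational ones. Weak clustering for block Jacobi and related preconditioners of generalized locally Toeplitz (GLT) sequences is studied in [10, 11].

More is known for a single Toeplitz block with a scalar symbol. Circulants give a strong cluster for positive continuous symbols [5], and also in the presence of zeros of even order [7, 15]. Jumps and sign changes lead to logarithmic counts [6, 21], and zeros of real order are studied in [13, 19]. With several levels, upper bounds of the order of the boundary are classical for positive continuous symbols [5, 20], and [16] exhibits sequences for which no circulant-like preconditioner does better.

Our results are as follows.

1. The weak cluster of [3] holds for any number of levels and any diverging sizes, under the corresponding rank condition (Theorem 4.1).

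In the remaining items the symbol $F$ is integrable, matrix-valued and HPD a.e., and all sides are of order $n$.

2. If $F=P^*WP$, with $P$ a matrix polynomial and $W,W^{-1}$ integrable, we bound the number of outliers of an explicit preconditioner by a modulus of continuity of $W$ (Theorem 4.3).
3. For every $F$ and every preconditioner of circulant type, we bound the number of outliers from below by the canonical correlations of the one-variable sections of $F$ (Theorem 4.6).
4. The order $n^{d-1}$ is attainable exactly when that lower bound is finite at every tolerance. We prove this for all $F$ when $d=1$, where it characterizes the strong cluster, and for $F,F^{-1}\in L^\infty$ when $d\ge2$ (Theorem 4.9).
5. For the power-type zeros of Corollary 5.1, which excludes odd integer exponents when $d=1$, the upper and lower bounds have the same order.

Several ingredients are borrowed. Our decomposition into cells extends the one in [3, 9]. Splitting off a polynomial that carries the zeros is a standard device [5]. The description of completely regular processes is due to Helson and Sarason [12], Peller [14], and Treil and Volberg [18].

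Section 2 fixes the setting and the tools, and Section 3 introduces the approximating structures. Section 4 contains the analysis of the preconditioners, which Section 5 applies to fractional symbols. Section 6 lists what remains open.

## 2 Problem setting and general theoretical tools

Integrals over $\mathbb T^d$ use the normalized measure. We write $z=(e^{\iota\theta_1},\dots,e^{\iota\theta_d})$, and $|\theta|$ is the distance from $0$ on the torus. For finite sets $Q,Q'\subset\mathbb Z^d$ and a matrix-valued $f\in L^1$, put
$$T_{Q,Q'}(f)=[\hat f_{h-k}]_{h\in Q,\,k\in Q'},\qquad T_Q(f)=T_{Q,Q}(f).$$
For each $n$ we are given boxes $Q_i=\prod_{a=1}^d\{0,\dots,n_{i,a}-1\}$, $i=1,\dots,\nu$, and we consider
$$A_n=\big[T_{Q_i,Q_j}(f_{ij})\big]_{i,j=1}^\nu,\qquad F=(f_{ij})_{i,j=1}^\nu .$$

**Assumption 1.** The integers $d,\nu,s,t$ and the functions $f_{ij}\in L^1(\mathbb T^d,\mathbb C^{s\times t})$ do not depend on $n$.

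**Assumption 2.** The smallest side $\underline n=\min n_{i,a}$ tends to infinity.

Set
$$N=\sum_i|Q_i|,\qquad \overline n=\max n_{i,a},\qquad \Gamma=\sum_{i,a}\frac{|Q_i|}{n_{i,a}} .$$
Thus $A_n$ is $sN\times tN$. The quantity $\Gamma$ measures the boundary: $\Gamma=o(N)$ always, and $\Gamma=\nu$ if $d=1$. The sizes are *comparable* if all $n_{i,a}$ are of order $n$, and then $\Gamma\asymp n^{d-1}$. The letters $C,c$ denote positive constants independent of $n$.

**Definition 2.1.** The singular values or eigenvalues of a matrix-sequence are *weakly clustered* at $1$ if, for every $\epsilon>0$, only $o(N)$ of them are farther than $\epsilon$ from $1$. They are *strongly clustered* if this number of *outliers* is $O(1)$.

Let $\|\cdot\|$ and $\|\cdot\|_1$ be the spectral and trace norms, and let $\mathcal M_\epsilon(X)$ count the singular values of $X$ larger than $\epsilon$. Then [4]
$$\mathcal M_{\epsilon+\delta}(X+Y),\ \ \mathcal M_{\epsilon\delta}(XY)\ \le\ \mathcal M_\epsilon(X)+\mathcal M_\delta(Y),\qquad \mathcal M_\epsilon(X)\le\|X\|_1/\epsilon .$$
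Moreover, at most $2\mathcal M_\epsilon(X-I)$ singular values of $X$ are farther than $\epsilon$ from $1$.

For HPD matrices $A,S$, let $\mathcal N_\epsilon(A,S)$ count the eigenvalues of $S^{-1}A$ outside $[e^{-\epsilon},e^\epsilon]$. Write $a\approx_\epsilon b$ for $e^{-\epsilon}b\le a\le e^\epsilon b$. The minimax principle gives two facts that we use repeatedly:

- $x^*Ax\approx_\epsilon x^*Sx$ holds on a subspace of codimension $\mathcal N_\epsilon(A,S)$;
- if it holds on a subspace of codimension $k$, then $\mathcal N_\epsilon(A,S)\le2k$.

### 2.1 Toeplitz and circulant matrices

We have $\|T_{Q,Q'}(f)\|\le\|f\|_{L^\infty}$. Writing $T_{Q,Q'}(f)=\int[z^{k-h}]_{h,k}\otimes f$ also gives
$$\|T_{Q,Q'}(f)\|_1\le\sqrt{|Q||Q'|}\int\|f\|_1. \tag{1}$$

**Theorem 2.2 ([17]).** Let $f\in L^1$ be matrix-valued, and let all sides of the box $B$ tend to infinity. The empirical distribution of the singular values of $T_B(f)$ converges weakly to the distribution of the singular values of $f(\theta)$. If $f$ is Hermitian-valued, the same holds for the eigenvalues.

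Let $B$ be a box with sides $\ell_1,\dots,\ell_d$. Its *nodes* are the points $\zeta$ with $\zeta_a^{\ell_a}=1$ for all $a$. A matrix function $G$ on the nodes defines the multilevel block circulant
$$C_B(G)=\frac1{|B|}\sum_\zeta\big[\zeta^{k-h}G(\zeta)\big]_{h,k\in B},$$
which the Fourier transform reduces to $\bigoplus_\zeta G(\zeta)$. Let $K_B$ be the product Fejér kernel, with Fourier coefficients $\pi_k=\prod_a(1-|k_a|/\ell_a)_+$. T. Chan's circulant [8] is
$$c_B(f)=C_B(K_B*f)=\frac1{|B|}\sum_{m}Z^{-m}T_B(f)Z^m, \tag{2}$$
where $Z^m$ runs over the cyclic shifts of $B$. The second equality follows by averaging the wrapped diagonals.

### 2.2 Past and future

Let $F\in L^1$ be HPD a.e., and put $\langle u,v\rangle_F=\int v^*Fu$. Suppose first that $d=1$. Let $H_-$ and $H_+$ be the closures in $L^2(F)$ of the vector trigonometric polynomials with negative and with nonnegative frequencies. Let $\Pi_m$ be the orthogonal projection onto $z^mH_+$.

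The symbol $F$ is *completely regular* if $\|\Pi_m|_{H_-}\|\to0$ as $m\to\infty$. Put $X=\Pi_0|_{H_-}$. For $\eta>0$, let $\kappa_F(\eta)\le\infty$ be the rank of the spectral projection of $X^*X$ for $(\eta^2,\infty)$. This is the number of canonical correlations between past and future that exceed $\eta$.

**Lemma 2.3.** Let $d=1$.

(a) By imposing $\kappa_F(\eta)$ linear conditions on $u\in H_-$, we get $|\langle u,v\rangle_F|\le\eta\|u\|_F\|v\|_F$ for all $v\in H_+$.

(b) Consider the Hermitian form
$$2\operatorname{Re}\langle u,v\rangle_F-\eta\big(\|u\|_F^2+\|v\|_F^2\big) \tag{3}$$
on pairs $u,v$ with frequencies in $[-L,0)$ and $[0,L)$, respectively. Its number of positive eigenvalues increases to $\kappa_F(\eta)$ as $L\to\infty$.

(c) $F$ is completely regular if and only if $\kappa_F(\eta)<\infty$ for all $\eta>0$.

*Proof.* Item (a) is the spectral theorem. It also shows that (3) has at most $\kappa_F(\eta)$ positive eigenvalues. Conversely, let $k\le\kappa_F(\eta)$ be finite. The singular value decomposition of $X$, restricted to a $k$-dimensional subspace of the spectral subspace, gives orthonormal systems $u_j\in H_-$ and $v_j\in H_+$ with $\langle u_i,v_j\rangle_F=\rho_j\delta_{ij}$ and $\rho_j>\eta$. The form (3) is positive definite on the span of the pairs $(u_j,v_j)$. It remains so when they are approximated by polynomials. This proves (b).

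Item (c) says that complete regularity is equivalent to compactness of $X$. One direction holds because $\Pi_0-\Pi_m$ has finite rank. Now let $X$ be compact and let $x$ be a trigonometric polynomial. Then $z^{-m}x$ eventually lies in $H_-$, and it tends weakly to $0$ by the Riemann–Lebesgue lemma. Hence $\|\Pi_mx\|_F=\|Xz^{-m}x\|_F\to0$. So $\Pi_m\to0$ strongly, and $\Pi_mX\to0$ in norm. ∎

**Theorem 2.4 ([14], [18, Theorems 1.2 and 1.3]).** Let $d=1$. A completely regular $F$ factors as $F=P^*WP$, where $P$ is a square matrix polynomial, $W\in L^1$ is completely regular, and $W^{-1}\in L^1$. An a.e. HPD function $W$ with $W,W^{-1}\in L^1$ is completely regular if and only if
$$\limsup_{|I|\to0}\Big\|\Big(\frac1{|I|}\int_IW\Big)^{1/2}\Big(\frac1{|I|}\int_IW^{-1}\Big)^{1/2}\Big\|=1, \tag{4}$$
where $I$ runs over arcs.

For scalar $W$, condition (4) means that $\log W$ has vanishing mean oscillation [18, Lemma 2.1].

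For general $d$, let $F_{a,\theta'}$ be the function of $\theta_a$ obtained by freezing the other variables at $\theta'$. We define
$$\overline\kappa_F(\eta)=\max_a\int_{\mathbb T^{d-1}}\kappa_{F_{a,\theta'}}(\eta)\,d\theta' .$$
The integrand is measurable by Lemma 2.3(b). For $d=1$ we have $\overline\kappa_F=\kappa_F$.

## 3 Structured matrices with block multilevel Toeplitz blocks

Cut the $a$-th axis at $n_{1,a},\dots,n_{\nu,a}$. This divides $\Omega=\bigcup_iQ_i$ into at most $\nu^d$ boxes, which we call *cells*. Each cell $B$ is either contained in or disjoint from each $Q_i$. Put $J(B)=\{i:B\subseteq Q_i\}$ and $F_J=(f_{ij})_{i,j\in J}$. If $B\subseteq Q_i$, its sides satisfy $|B|/\ell_a\le|Q_i|/n_{i,a}$. Therefore
$$\sum_B\sum_a|B|/\ell_a\le\nu^d\,\Gamma. \tag{5}$$

We order rows and columns by cells. The block diagonal part of $A_n$ is then $D_n=\bigoplus_BT_B(F_{J(B)})$. Given a function $G_B$ of the same size as $F$ on the nodes of each cell, we form the *layered circulant*
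$$S_n=\bigoplus_BC_B\big((G_B)_{J(B)}\big). \tag{6}$$
Once the values $G_B(\zeta)$ are known, a product with $S_n^\dagger$ costs $O(N\log N)$ operations. We write $S_n(F)$ for the choice $G_B=K_B*F$. For continuous $F$, we write $S_n^\circ(F)$ for the choice $G_B=F$.

**Theorem 3.1.** Under Assumptions 1 and 2, both $\|A_n-D_n\|_1$ and $\|A_n-S_n(F)\|_1$ are $o(N)$. If $F$ is continuous, then for every $\eta>0$ the matrix $A_n-S_n^\circ(F)$ is the sum of a matrix of norm at most $\eta$ and a matrix of trace norm $O(\Gamma)$.

*Proof.* First let $F=Mz^k$ with $M$ constant. On a cell, $C_B(z^k)=Z^k$ and $c_B(z^k)=\pi_kZ^k$. The matrix $T_B(z^k)$ is $Z^k$ with a fraction $1-\pi_k\le\sum_a|k_a|/\ell_a$ of its ones deleted. At most $|B|(1-\pi_k)$ block rows indexed by $B$ are coupled to another cell. By (5), the moduli of the entries of each of the three differences sum to $O(\Gamma)$. Hence the three trace norms are $O(\Gamma)$ for every trigonometric polynomial $F$.

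The differences are linear in $F$. By (1) and (2), the first two have trace norm at most $CN\|F\|_{L^1}$. The third has norm at most $2\|F\|_{L^\infty}$. It remains to approximate $F$ by trigonometric polynomials, in $L^1$ and uniformly, respectively. ∎

## 4 Approximation and preconditioning

Assumptions 1 and 2 are in force throughout.

### 4.1 Clustering for arbitrary sizes

Let $N_J$ be the total volume of the cells with $J(B)=J$. We take $s\ge t$. For $s\le t$, passing to adjoints gives the same statements for $A_nS_n^\dagger$.

**Theorem 4.1.**

1. Suppose that $F_J$ has full rank a.e. for every $J$ such that $N_J$ is not $o(N)$. Let $S_n$ be any matrices with $\mathcal M_\epsilon(S_n-A_n)=o(N)$ for all $\epsilon>0$, for instance $S_n=S_n(F)$. Then the singular values of $S_n^\dagger A_n$ are weakly clustered at $1$. If $A_n$ is Hermitian and $S_n$ is HPD, so are the eigenvalues.
2. Suppose that $F$ is continuous and that every $F_{J(B)}$ has full rank everywhere. Then, for each $\epsilon>0$, the matrix $S_n^\circ(F)^\dagger A_n$ has $O(\Gamma)$ outlying singular values and eigenvalues. For $d=1$ both clusters are strong.

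*Proof.* 1. Let $m_\delta(X)=tN-\mathcal M_\delta(X)$. For fixed $R$, the cells having a side at most $R$ have total volume $o(N)$, by (5). The cells with $N_J=o(N)$ are negligible as well. Applying Theorem 2.2 to the other cells, with $R$ large, gives
$$\lim_{\delta\to0}\limsup_n m_\delta(D_n)/N=0 .$$
The same is true of $S_n$, because $m_\delta(S_n)\le m_{2\delta}(D_n)+\mathcal M_\delta(S_n-D_n)$ and the last term is $o(N)$ by Theorem 3.1. From
$$S_n^\dagger A_n-I=S_n^\dagger(A_n-S_n)-(I-S_n^\dagger S_n)$$
we obtain
$$\mathcal M_\epsilon(S_n^\dagger A_n-I)\le2m_\delta(S_n)+\mathcal M_{\epsilon\delta}(A_n-S_n).$$
Divide by $N$, let $n\to\infty$, and then let $\delta\to0$. In the Hermitian case the same bound holds for $S_n^{-1/2}(A_n-S_n)S_n^{-1/2}$, which is similar to $S_n^{-1}A_n-I$.

2. Here $S_n=S_n^\circ(F)$ has full column rank and $\|S_n^\dagger\|\le C$. By Theorem 3.1, $S_n^\dagger A_n-I=X'+X''$ with $\|X'\|\le\epsilon/2$ and $\|X''\|_1=O(\Gamma)$. This settles the singular values. If $k$ eigenvalues of $X'+X''$ have modulus larger than $\epsilon$, Weyl's majorant theorem [4] gives $k\epsilon\le k\epsilon/2+\|X''\|_1$. ∎

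Item 1 contains [3, Theorem 4.3]. In that setting, the symbol used in [3] is, up to permutations, a direct sum of copies of the $F_J$ with $N_J$ not $o(N)$. The preconditioners of [3] satisfy our hypothesis by [3, Theorem 4.1].

### 4.2 An upper bound for symbols with zeros

The rest of the paper uses one more assumption.

**Assumption 3.** We have $s=t$, and the $q\times q$ function $F$, where $q=s\nu$, is HPD a.e.

We identify a vector with the polynomial $x=\sum_{k\in\Omega}x_kz^k$, where $x_k\in\mathbb C^q$ and the $i$-th block of $x_k$ vanishes for $k\notin Q_i$. Let $x_B$ be the part of $x$ with frequencies in $B$. For $S_n$ as in (6),
$$x^*A_nx=\|x\|_F^2,\qquad x^*S_nx=\sum_B\frac1{|B|}\sum_\zeta x_B(\zeta)^*G_B(\zeta)x_B(\zeta).$$

Let $F=P^*WP$, where $P$ is a $p\times q$ matrix polynomial and $W\in L^1$ is $p\times p$ and HPD a.e. We allow $p>q$. Define $S_n(P,W)$ by (6) with
$$G_B(\zeta)=\begin{cases}P(\zeta)^*(K_B*W)(\zeta)P(\zeta)&\text{if }\operatorname{rank}P(\zeta)=q,\\ I&\text{otherwise.}\end{cases}$$
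This matrix is HPD, and it is computed from $P$ and the Fourier coefficients of $W$ in $O(N\log N)$ operations. Note that $S_n(I,F)=S_n(F)$.

**Lemma 4.2.** For all $\epsilon>0$,
$$\mathcal N_\epsilon\big(A_n,S_n(P,W)\big)\le C\Gamma+2\,\mathcal N_\epsilon\Big(T_\Omega(W),\bigoplus_Bc_B(W)\Big).$$

*Proof.* Let $P$ have degree at most $m$ in each variable. We require the coefficients of each $x_B$ to vanish on the last $m$ layers of $B$ in every direction. We also require $x_B(\zeta)=0$ at each node where $\operatorname{rank}P(\zeta)<q$.

Some minor of $P$ of order $q$ is a nonzero polynomial of degree at most $qm$ in each variable. By induction on $d$, it vanishes at no more than $qm\sum_a|B|/\ell_a$ nodes. So by (5) we have imposed $O(\Gamma)$ conditions.

Under these conditions $y=Px$ satisfies $y_B=Px_B$, and
$$x^*A_nx=y^*T_\Omega(W)y,\qquad x^*S_n(P,W)x=\sum_By_B^*c_B(W)y_B .$$
Finally, we require $y$ to lie in the subspace on which these two forms are $\approx_\epsilon$. ∎

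Suppose that $W^{-1}\in L^1$. Define
$$\psi(\theta,\theta')=\operatorname{tr}\big[W(\theta)^{-1}W(\theta')+W(\theta')^{-1}W(\theta)\big]-2p\ \ge0,$$
$$\omega_W(h)=\int\psi(\theta,\theta+h)\,d\theta,\qquad w_B(h)=\prod_a\frac{\ell_a}{(1+\ell_a|h_a|)^2}.$$

**Theorem 4.3.** Let $F=P^*WP$ as above, with $W^{-1}\in L^1$. With $C$ independent of $\epsilon$,
$$\mathcal N_\epsilon\big(A_n,S_n(P,W)\big)\le C\Gamma+\frac C{\epsilon^2}\sum_B|B|\int\omega_W(h)\,w_B(h)\,dh. \tag{7}$$
In particular, if $\omega_W(h)\le C|h|^\gamma$ for all $h$, the number of outliers is
$$O(\Gamma)\ \text{ if }\gamma>1,\qquad O(\Gamma\log\overline n)\ \text{ if }\gamma=1,\qquad O(N\underline n^{-\gamma})\ \text{ if }0<\gamma<1 .$$
These rates still hold if we only assume that, for every $\delta>0$, there is $W'\approx_\delta W$ with $\omega_{W'}(h)\le C_\delta|h|^\gamma$.

*Proof.* Let $T=T_\Omega(W)$ and $S=\bigoplus_Bc_B(W)$, and let $\lambda_j$ be the eigenvalues of $S^{-1}T$. Since $\lambda+\lambda^{-1}-2\ge(\log\lambda)^2$,
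$$\epsilon^2\mathcal N_\epsilon(T,S)\le\operatorname{tr}(S^{-1}T)+\operatorname{tr}(T^{-1}S)-2p|\Omega|. \tag{8}$$
The right-hand side is the classical symmetrized Kullback–Leibler divergence of two Gaussian laws, up to normalization.

By (2), $\operatorname{tr}(YT_B(f))=\operatorname{tr}(Yc_B(f))$ for every block circulant $Y$. Hence $\operatorname{tr}(S^{-1}T)=p|\Omega|$.

Next, $\begin{pmatrix}W&I\\I&W^{-1}\end{pmatrix}\ge0$ a.e. Applying $T_\Omega$ and taking a Schur complement gives $T^{-1}\le T_\Omega(W^{-1})$. Therefore
$$\operatorname{tr}(T^{-1}S)\le\sum_B\operatorname{tr}\big(c_B(W^{-1})c_B(W)\big)=\sum_B|B|\iint\mathcal K_B(\theta,\theta')\operatorname{tr}\big[W(\theta)^{-1}W(\theta')\big],$$
where, with nodes written as angles,
$$\mathcal K_B(\theta,\theta')=\frac1{|B|}\sum_\zeta K_B(\zeta-\theta)K_B(\zeta-\theta').$$
This kernel is symmetric and has integral $1$. So (8) is at most $\frac12\sum_B|B|\iint\mathcal K_B\psi$.

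We claim that $\mathcal K_B(\theta,\theta')\le Cw_B(\theta-\theta')$. Both sides are products over the variables, so we may take $d=1$. Then $K_B\le Cw_B$. Each node is at distance at least $|\theta-\theta'|/2$ from $\theta$ or from $\theta'$, whence
$$K_B(\zeta-\theta)K_B(\zeta-\theta')\le Cw_B(\theta-\theta')\big[K_B(\zeta-\theta)+K_B(\zeta-\theta')\big].$$
The average of $K_B(\zeta-\theta)$ over the nodes equals $1$, which proves the claim. Lemma 4.2 now gives (7).

The integral $\int|h_a|^\gamma w_B$ is $O(\ell_a^{-1})$, $O(\ell_a^{-1}\log2\ell_a)$ or $O(\ell_a^{-\gamma})$ in the three cases. The rates follow from (5) and, for $\gamma<1$, from $|B|\ell_a^{-\gamma}\le N\underline n^{-\gamma}$.

Finally, $T_\Omega$ and $c_B$ preserve the order of Hermitian matrices. Replacing $W$ by $W'\approx_\delta W$ therefore changes each $\lambda_j$ by a factor in $[e^{-2\delta},e^{2\delta}]$. The last assertion follows with $\delta=\epsilon/3$. ∎

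### 4.3 Lower bounds for all preconditioners of circulant type

**Definition 4.4.** A sequence of HPD matrices $S_n$ is *of circulant type* if there are $c_0>0$ and boxes $B_n\subseteq\bigcap_iQ_i$, with all sides at least $c_0\underline n$, such that the principal submatrix of $S_n$ on $B_n$ commutes with the cyclic shift in each direction. The shifts may be twisted, meaning that the entries which wrap around are multiplied by a unimodular constant.

Nothing is required of $S_n$ outside this submatrix, and the submatrix need not be derived from $F$. The definition covers all HPD layered circulants, since $\bigcap_iQ_i$ is a cell. It also covers HPD versions of the circulant preconditioners in [3, Examples 1 and 2].

Fix a direction, say the first. After a translation, $B_n=[0,\ell)\times B'$. Let $\chi$ be the twist of the backward shift in this direction.

**Lemma 4.5.** Let $2L\le\ell$. Consider pairs $(u,v)$ with frequencies in $[-L,0)\times B'$ and $[0,L)\times B'$, respectively. If the form
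$$\|u+v\|_F^2-e^{2\epsilon}\|\chi z_1^\ell u+v\|_F^2 \tag{9}$$
is positive definite on a $k$-dimensional space of pairs, then $\mathcal N_\epsilon(A_n,S_n)\ge k/2$.

*Proof.* Both $x=z_1^L(u+v)$ and $x'=\chi z_1^\ell u+v$ have frequencies in $B_n$. The second is obtained from the first by $L$ backward shifts, so $x^*S_nx=x'^*S_nx'$. If $k>2\mathcal N_\epsilon(A_n,S_n)$, then for some nonzero pair both $x$ and $x'$ lie in the subspace on which the forms of $A_n$ and $S_n$ are $\approx_\epsilon$. This gives $\|x\|_F^2\le e^{2\epsilon}\|x'\|_F^2$, a contradiction. ∎

**Theorem 4.6.** For every sequence $S_n$ of circulant type and every $\epsilon>0$,
$$\liminf_n\frac{\mathcal N_\epsilon(A_n,S_n)}{\underline n^{\,d-1}}\ \ge\ \frac{c_0^{d-1}}2\ \overline\kappa_F(e^{2\epsilon}-1).$$
If $F$ is not a.e. constant, the right-hand side is positive for all small $\epsilon$.

*Proof.* Put $\eta=e^{2\epsilon}-1$. We may assume that the first direction realizes the maximum in $\overline\kappa_F(\eta)$.

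Fix $L$, and regard a pair $(u,v)$ as a vector indexed by $B'$ with blocks in $\mathbb C^{2Lq}$. The matrix of (9) is then $T_{B'}(g_n)$, where $g_n(\theta')$ is the matrix of the same form for the section $F_{1,\theta'}$. Let $g(\theta')$ be the matrix of (3) for that section.

The difference $g_n-g$ represents $-2e^{2\epsilon}\operatorname{Re}\langle\chi z_1^\ell u,v\rangle$. Its entries involve only Fourier coefficients of the section whose indices are within $2L$ of $\pm\ell$. By the Riemann–Lebesgue lemma and dominated convergence, $g_n\to g$ in $L^1(\mathbb T^{d-1})$. So (1) gives $\|T_{B'}(g_n-g)\|_1=o(|B'|)$.

By Theorem 2.2, which is not needed when $d=1$, for each $\delta>0$ the matrix $T_{B'}(g_n)$ has at least
$$|B'|\Big(\int\#\{i:\lambda_i(g(\theta'))>\delta\}\,d\theta'-o(1)\Big)$$
positive eigenvalues. Apply Lemma 4.5 and let $n\to\infty$. Then let $\delta\to0$ and $L\to\infty$. Lemma 2.3(b) and monotone convergence give the bound.

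If $F$ is not constant, then in some direction the sections are nonconstant on a set of positive measure. For such a section $H_-$ is not orthogonal to $H_+$, so $\kappa(\eta)\ge1$ for small $\eta$. Monotone convergence gives the last assertion. ∎

For a power-type zero in one variable, we can take $L$ of the order of $\ell$.

**Theorem 4.7.** Let $d=1$. Suppose that $\xi^*F(\theta)\xi/|\theta|^\alpha\to1$ as $\theta\to0$, where $\xi\in\mathbb C^q$ and $\alpha>0$ is not an even integer. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every sequence of circulant type satisfies $\mathcal N_\epsilon(A_n,S_n)\ge c\log\underline n$ for large $n$.

*Proof.* Put $f=\xi^*F\xi$. Take a nonnegative $\phi\in C_c^\infty(1,2)$, set $\Phi(\tau)=\int_{\mathbb R}\phi(y)e^{\iota y\tau}dy$, and normalize $\phi$ by $\frac1{2\pi}\int_{\mathbb R}|\Phi|^2|\tau|^\alpha d\tau=1$.

Away from the origin, the Fourier transform of $|\tau|^\alpha$ is $c_\alpha|y|^{-1-\alpha}$. The constant $c_\alpha$ is real, and it is nonzero because $\alpha$ is not an even integer. Since $\phi*\phi\ge0$ is supported in $(2,4)$, we can choose a sign such that
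$$\mu=\pm\frac1{2\pi}\int_{\mathbb R}\overline\Phi^{\,2}|\tau|^\alpha d\tau>0 .$$
With the same sign, define for $M\ge1$
$$v_M=M^{(\alpha-1)/2}\sum_k\phi(k/M)z^k,\qquad u_M=\pm\overline{v_M}.$$
Poisson summation gives $v_M(\theta)=M^{(\alpha+1)/2}\sum_j\Phi(M(\theta+2\pi j))$. Hence
$$|v_M(\theta)|\le CM^{(\alpha+1)/2}(1+M|\theta|)^{-\alpha-2}.$$
Since $f$ is integrable and is $O(|\theta|^\alpha)$ near $0$, it follows that
$$\int|v_M||v_{M'}|f\le C(M/M')^{(\alpha+1)/2},\qquad M\le M'. \tag{10}$$

Substitute $\tau=M\theta$ in the integrals of $|v_M|^2f$ and $\overline{v_M}^{\,2}f$. The new integrands converge in $L^1(\mathbb R)$ to $|\Phi|^2|\tau|^\alpha$ and $\overline\Phi^{\,2}|\tau|^\alpha$. Indeed, dominated convergence applies for $\theta$ in a fixed neighborhood of $0$, and the rest contributes $O(M^{-\alpha-3})$. Thus, as $M\to\infty$ and $\ell/M\to\infty$,
$$\|u_M\|_f=\|v_M\|_f\to1,\qquad\langle u_M,v_M\rangle_f\to\mu,\qquad\langle z^\ell u_M,v_M\rangle_f\to0. \tag{11}$$
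The last limit is the Riemann–Lebesgue lemma.

Let $R\ge4$ be an integer, let $k$ be the largest integer with $R^{k+1}\le\ell$, and let $L=\lfloor\ell/2\rfloor$. For $b\in\mathbb C^k$ put
$$u=\xi\sum_{j=1}^kb_ju_{R^j},\qquad v=\xi\sum_{j=1}^kb_jv_{R^j}.$$
These pairs are admissible in Lemma 4.5. We use (11) for equal scales and sum the geometric series given by (10) for different scales. This yields
$$\|u+v\|_F^2\ge(2+2\mu-\delta_R)|b|^2,\qquad\|\chi z^\ell u+v\|_F^2\le(2+\delta_R)|b|^2,$$
where $\delta_R\to0$ as $R\to\infty$, uniformly in $\ell$. If $e^{2\epsilon}<1+\mu$, a large fixed $R$ makes (9) positive definite on this space. Hence $\mathcal N_\epsilon(A_n,S_n)\ge k/2\ge c\log\underline n$. ∎

### 4.4 When the boundary order is attained

We now prove a converse to Theorem 4.6. The main step uses the average (2).

**Lemma 4.8.** Let $d=1$, and let $W\in L^1$ be HPD a.e. Suppose that
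$$\|u\|_W^2+\|v\|_W^2\le\Lambda\|u+v\|_W^2\qquad(u\in H_-,\ v\in H_+).$$
Let an interval $I$ be divided into at most $\nu$ intervals $B$. Then, for $0<\epsilon\le1$,
$$\mathcal N_\epsilon\Big(T_I(W),\bigoplus_Bc_B(W)\Big)\le\frac C\epsilon\,\kappa_W(c\epsilon),$$
where $C$ and $c$ depend only on $\Lambda$ and $\nu$.

*Proof.* Let $\eta\in(0,1)$ and $\kappa=\kappa_W(\eta)<\infty$. Multiplication by $z$ is an isometry, so Lemma 2.3(a) applies at every cut. Under at most $\nu\kappa$ conditions, therefore,
$$(1-\eta)^\nu\sum_B\|y_B\|_W^2\le\|y\|_W^2\le(1+\eta)^\nu\sum_B\|y_B\|_W^2. \tag{12}$$

Consider one interval $B=[0,\ell)$, and put $T=T_B(W)$. For $0\le m<\ell$ write $y=u+v$, where $u$ and $v$ have frequencies in $[0,\ell-m)$ and $[\ell-m,\ell)$. Then $Z^my=z^m(u+z^{-\ell}v)$, and
$$\|Z^my\|_W^2-\|y\|_W^2=2\operatorname{Re}\big(\langle u,z^{-\ell}v\rangle_W-\langle u,v\rangle_W\big).$$
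The modulus of this quantity is always at most $2\Lambda\|y\|_W^2$. Both inner products pair polynomials on opposite sides of a cut. So under $2\kappa$ conditions the modulus is at most $2\Lambda\eta\|y\|_W^2$.

Consequently the Hermitian matrix
$$E_m=T^{-1/2}Z^{-m}TZ^mT^{-1/2}-I$$
has norm at most $2\Lambda$, and at most $4\kappa$ of its eigenvalues exceed $2\Lambda\eta$ in modulus. It is thus the sum of a matrix of norm at most $2\Lambda\eta$ and a matrix of trace norm at most $8\Lambda\kappa$.

Both bounds survive averaging over $m$. By (2), the average is $T^{-1/2}c_B(W)T^{-1/2}-I$. This matrix therefore has at most $4\kappa/\eta$ eigenvalues of modulus larger than $4\Lambda\eta$. We apply this on each $B$, combine it with (12), and take $\eta=c\epsilon$. ∎

**Theorem 4.9.**

1. Let $d=1$, with arbitrary sizes. The following are equivalent:
   - (i) for some sequence $S_n$ of circulant type, the eigenvalues of $S_n^{-1}A_n$ are strongly clustered at $1$;
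   - (ii) $F$ is completely regular;
   - (iii) $F=P^*WP$, where $P$ is a square matrix polynomial, $W,W^{-1}\in L^1$, and (4) holds.

   Under (iii), $S_n(P,W)$ gives a strong cluster. If these conditions fail, then $\mathcal N_\epsilon(A_n,S_n)\to\infty$ for all small $\epsilon$ and every sequence of circulant type.

2. Let $d\ge2$, let the sizes be comparable, and let $F,F^{-1}\in L^\infty$. For $0<\epsilon\le1$, with $C,c$ independent of $\epsilon$,
$$\mathcal N_\epsilon\big(A_n,S_n(F)\big)\le C\epsilon^{-2}\,\overline\kappa_F(c\epsilon)\,n^{d-1}.$$
   Some sequence of circulant type has $O(n^{d-1})$ outliers for every $\epsilon$ if and only if $\overline\kappa_F(\eta)<\infty$ for all $\eta>0$. In that case $S_n(F)$ is such a sequence.

*Proof.* 1. If (ii) fails, Lemma 2.3(c) gives $\kappa_F(\eta)=\infty$ for all small $\eta$. Theorem 4.6 then gives the last assertion. In particular, (i) implies (ii). Theorem 2.4 shows that (ii) implies (iii).

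Assume (iii). Then $W$ is completely regular by Theorem 2.4, so the operator $X=\Pi_0|_{H_-}$ associated with $W$ is compact and attains its norm $\rho$. If $\rho=1$, there is a nonzero $h\in H_-\cap H_+$. Since $W^{-1}\in L^1$, the Cauchy–Schwarz inequality embeds $L^2(W)$ continuously in $L^1$. All Fourier coefficients of $h$ then vanish, which is impossible.

Hence $\rho<1$, and Lemma 4.8 applies with $\Lambda=1/(1-\rho)$ and $I=\Omega$. Since $\Gamma=\nu$, Lemma 4.2 gives
$$\mathcal N_\epsilon\big(A_n,S_n(P,W)\big)\le C+C\epsilon^{-1}\kappa_W(c\epsilon),$$
which is finite and independent of $n$. This proves (i).

2. Let $m_0I\le F\le M_0I$. Let $Q$ be the smallest box containing $\Omega$, divided by the cuts of Section 3. The matrices $A_n$ and $S_n(F)$ are principal submatrices, on the same index set, of $T=T_Q(F)$ and $S=\bigoplus_{B\subseteq Q}c_B(F)$.

Let $\mathcal A_a$ be the map that first deletes the entries coupling different intervals of the $a$-th axis, and then averages over the cyclic shifts of these intervals. It is an average of unitary conjugations, so it increases neither the norm nor the trace norm. By (2), $S=\mathcal A_1\cdots\mathcal A_dT$. Therefore
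$$T-S=\sum_a\mathcal A_1\cdots\mathcal A_{a-1}(T-\mathcal A_aT).$$
Up to ordering, $T-\mathcal A_aT=T_{Q'}(E_a)$. Here $Q'$ is the cross-section of $Q$, and $E_a(\theta')$ is the difference of the two matrices in Lemma 4.8 for the section $F_{a,\theta'}$.

That lemma applies to almost every section with $\Lambda=M_0/m_0$, and $\|E_a\|\le M_0$. For $0<\delta\le1$, spectral truncation thus gives a measurable splitting $E_a=E_a'+E_a''$ with
$$\|E_a'\|\le2M_0\delta,\qquad\|E_a''(\theta')\|_1\le C\delta^{-1}\kappa_{F_{a,\theta'}}(c\delta).$$
By (1), $T-S$ is the sum of a matrix of norm at most $2dM_0\delta$ and a matrix of trace norm at most $C\delta^{-1}\overline\kappa_F(c\delta)n^{d-1}$. The same holds for $A_n-S_n(F)$. Since $S_n(F)\ge m_0I$, taking $\delta$ to be a small multiple of $\epsilon$ gives the upper bound. The necessity of the condition is Theorem 4.6. ∎

## 5 Symbols from fractional diffusion equations

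Let $r(\theta)$ be the Euclidean norm of the vector $z-\mathbf 1\in\mathbb C^d$, so that $r\asymp|\theta|$. Consider
$$F=DGD,\qquad D=\operatorname{diag}\big(r^{\beta_1/2},\dots,r^{\beta_q/2}\big),\qquad\beta_i\ge0, \tag{13}$$
where $G$ is continuous and HPD everywhere. The components may vanish to different real orders.

**Corollary 5.1.** Let $F$ be as in (13), and let the sizes be comparable. For all small $\epsilon$, the smallest order of $\mathcal N_\epsilon(A_n,S_n)$ among sequences of circulant type is

- $n^{d-1}$, if $d\ge2$ and $F$ is not constant;
- $\log n$, if $d=1$, no $\beta_i$ is an odd integer, and some $\beta_i$ is not an even integer.

It is attained by $S_n(P,W)$, with $P$ and $W$ as constructed below.

*Proof.* The lower bounds are Theorems 4.6 and 4.7. In the latter, $\xi$ is a multiple of a coordinate vector.

For the upper bounds, choose integers $k_i\ge0$ with $|\beta_i-2k_i|\le1$. In both cases $b=\max_i|\beta_i-2k_i|<d$. Define the block diagonal matrices
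$$P=\operatorname{diag}\big((z-\mathbf 1)^{\otimes k_i}\big),\qquad U=\operatorname{diag}\big(r^{-k_i}(z-\mathbf 1)^{\otimes k_i}\big),\qquad E=\operatorname{diag}\big(r^{\beta_i/2-k_i}I_{d^{k_i}}\big),$$
where the tensor powers are column vectors. Then $U^*U=I$ and $EP=UD$. Put
$$G_1=UGU^*+I-UU^*,\qquad W=EG_1E .$$
We have $P^*WP=F$. Both $G_1$ and $G_1^{-1}$ are bounded, so $W,W^{-1}\in L^1$.

Replacing $G$ by a smooth $G'\approx_\delta G$ replaces $W$ by some $W'\approx_\delta W$. By the last assertion of Theorem 4.3, we may therefore assume that $G$ is smooth.

If $|\theta|\ge2|h|$, both $G_1(\theta+h)-G_1(\theta)$ and $E(\theta+h)E(\theta)^{-1}-I$ are $O(|h|/|\theta|)$. The eigenvalues of $W(\theta)^{-1}W(\theta+h)$ are then bounded away from $0$ and equal $1+O(|h|/|\theta|)$. Hence $\psi(\theta,\theta+h)\le C|h|^2/|\theta|^2$.

If $|\theta|<2|h|$, we use instead
$$\psi(\theta,\theta+h)\le C\big[(|\theta+h|/|\theta|)^b+(|\theta|/|\theta+h|)^b\big].$$
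Since $b<d$, the integral of this bound over the region is $O(|h|^d)$.

Altogether, $\omega_W(h)\le C|h|$ for $d=1$, and $\omega_W(h)\le C|h|^{3/2}$ for $d\ge2$. Theorem 4.3 completes the proof. ∎

**Example 1.** The symbol in [3, Example 1] has the form (13) with $d=1$ and $(\beta_1,\beta_2)=(3/2,0)$. Indeed,
$$G_{11}=-2\cos\frac{3\pi+|\theta|}4\ge\sqrt2,\qquad G_{22}=4-2\cos\theta\ge2,\qquad|G_{12}|^2=r^{1/2}\le\sqrt2,$$
so $G$ is continuous and HPD. No preconditioner of circulant type gives a strong cluster for this problem. The best order is $\log n$, and it is attained with
$$P=\begin{pmatrix}z-1&0\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}f_{11}/r^2&1\\1&4-2\cos\theta\end{pmatrix}.$$

**Example 2.** Theorem 4.3 also covers anisotropic zeros. Let $d=2$, and let $F$ be nonconstant, with a gradient that is Hölder continuous of exponent $1/2$. Suppose that
$$F\ge c\big(|\theta_1|^{3/2}+|\theta_2|^{9/5}\big)I .$$
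These are the orders used in [3, Example 3]. Since $2/3+5/9>1$, we have $F^{-1}\in L^1$. Consequently
$$\omega_F(h)=\int\operatorname{tr}\Big(F(\theta)^{-1}\big[F(\theta+h)+F(\theta-h)-2F(\theta)\big]\Big)d\theta\le C|h|^{3/2}.$$
For comparable sizes, $S_n(F)$ thus leaves $O(n)$ outliers in a matrix of order about $n^2$. By Theorem 4.6, no sequence of circulant type achieves a smaller order for small $\epsilon$.

**Example 3.** Let $d=1$, let $G$ be continuous and HPD, and let $F=(\log(2\pi/|\theta|))^{\pm1}G$. The logarithm of the scalar factor has vanishing mean oscillation, so $F$ satisfies (4). Hence $S_n(F)$ gives a strong cluster for all diverging sizes, although $F$ is unbounded or has a zero that no polynomial removes.

## 6 Conclusions

The weak cluster of [3] needs neither rational size ratios nor unilevel blocks. For positive definite symbols, we have bounded the number of outliers from both sides. The bounds characterize the strong cluster for one level. They also determine the optimal order of growth for the symbols of Theorem 4.9 and Corollary 5.1.

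Several questions are left open. For $d\ge2$, our necessary and sufficient condition requires $F,F^{-1}\in L^\infty$. For $d=1$ and zeros of odd integer order, we prove only the logarithmic lower bound. We determine orders of growth but not the leading constants. We also count the outliers without bounding their size, so no iteration bound is claimed. Finally, the lower bounds do not cover preconditioners outside Definition 4.4, such as those from the $\tau$ algebra, and blocks of general GLT type are not treated.
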